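# Two Oracle Calls per Round Give Polylogarithmic Regret in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $d$-dimensional linear bandits in which an adaptive adversary supplies a new action set in every round, and the quantum reward oracle of the chosen action expires when the round ends. Known quantum algorithms with polylogarithmic regret replay one oracle many times, so they do not apply. We show that two calls per round, one to the oracle and one to its inverse, give regret $O(d^{3/2}\log^2T+d\log^3T)$ over $T$ rounds. This is optimal up to logarithmic factors. With one call per round, the regret is $\Omega(d\sqrt T)$, as it is classically. The main tool is a quantum memory whose error is a martingale with variance governed by the error of a classical forecast, and not by the variance of the rewards. We also determine the threshold in the bounded case of the non-identical mean estimation problem of Hu et al. (2024): accuracy $\epsilon$ takes $\Theta(1/\epsilon)$ oracles if each can be called twice, and $\Theta(1/\epsilon^2)$ if each can be called once.

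## 1 Introduction

*Quantum machine learning* asks which learning tasks become easier when data can be accessed coherently. One of its basic tools is *mean estimation*: $n$ calls to a unitary that generates a random variable determine its mean to within $O(1/n)$, whereas $n$ samples give $O(1/\sqrt n)$.

In sequential decision making, this quadratic gain can become exponential. Ganguly, Wu, Wang and Aggarwal (2023) place a $1/n$ estimator inside optimistic value iteration, so that the exploration bonuses form a harmonic series. Their agent follows an ordinary trajectory and receives both a classical and a quantum signal at each state it visits. They point out that no quantum improvement of martingale convergence is known, and they avoid needing one by pooling repeated visits to each state-action pair.

Many problems offer nothing to pool. In a *contextual linear bandit*, each round brings a new set of feature vectors, and the learner may never meet the same reward distribution twice. The classical theory of this model rests on martingale concentration. The quantum theory has a gap even for a stream of oracles with a common mean: the known speedup needs a number of calls per oracle that grows with the accuracy (Hu et al., 2024). This leads to our question:

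*Does the exponential regret improvement survive when contexts are adversarial and each oracle can be called only a constant number of times?*

It does, and the constant is two. We keep the pairing of classical and quantum signals from Ganguly et al. and give them separate tasks. Classical signals train a forecaster, and quantum signals accumulate the forecaster's errors coherently. Our contributions are the following.

1. We construct a two-call operation that adds an unbiased estimate of the forecast error to a quantum memory. Its variance is proportional to the square of that error.
2. We give an algorithm, QS-LinUCB, with regret $O(d^{3/2}\log^2T+d\log^3T)$ against adaptive action sets. To our knowledge, no bound below order $\sqrt T$ was known in this setting. Up to logarithms, ours matches the lower bound for a fixed action set with reusable oracles.
3. We show that one call per round gives no advantage over sampling.
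4. We deduce the exact repetition threshold for bounded non-identical mean estimation. We also obtain polylogarithmic regret in linear mixture MDPs along classical trajectories.

Section 2 reviews earlier work and the results we import. Section 3 defines the model, Section 4 gives the algorithm, and Section 5 analyzes it. Section 6 derives the two consequences, and Section 7 concludes.

## 2 Background and Related Work

We write $|x|$ for the Euclidean norm, $|x|_\Lambda=(x^\top\Lambda x)^{1/2}$, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The Pauli matrices are $X,Y,Z$.

**Classical linear bandits:** The minimax regret with changing action sets is $\tilde\Theta(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Lumbreras and Tomamichel (2024) obtain polylogarithmic regret on the sphere when the noise vanishes near the optimum. We need three classical results.

**Lemma 1** (Vovk–Azoury–Warmuth forecaster; Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). *Let $|x_t|\le1$ and $|y_t|\le1$ for $t\le n$, and set*
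$$\hat y_t=x_t^\top\Big(B^{-2}I+\sum_{s\le t}x_sx_s^\top\Big)^{-1}\sum_{s<t}y_sx_s .$$
*For every $|\theta|\le B$, we have $\sum_t[(\hat y_t-y_t)^2-(\langle x_t,\theta\rangle-y_t)^2]\le1+d\log(1+B^2n)$.*

**Lemma 2** (Pinelis, 1994, Theorem 4.1). *There is an absolute constant $C$ such that, for $p\ge2$ and martingale differences $d_t$ in a Hilbert space,*
$$\Big\|\sum_td_t\Big\|_p\le Cp\,\big\|\max_t|d_t|\big\|_p+C\sqrt p\,\Big\|\sum_t\mathbb E_{t-1}|d_t|^2\Big\|_{p/2}^{1/2}.$$

**Lemma 3** (Krein, 1940). *Let $f$ be continuous on $(-2,2)$ with $f(0)=1$. Suppose $[f(s_j-s_k)]_{j,k}$ is positive semidefinite for all finite families $s_j\in(-1,1)$. Then some real random variable $D$ satisfies $\mathbb Ee^{i\kappa D}=f(\kappa)$ for all $|\kappa|<2$.*

**Quantum mean estimation:** We use the following input model.

**Definition 1** (Oracle). *An oracle for a finitely supported distribution $P$ on $[-1,1]$ is a unitary $U$ with $U|0\rangle=\sum_y\sqrt{P(y)}\,|y\rangle|g_y\rangle$. The unit vectors $|g_y\rangle$, including their phases, are unknown, as is the action of $U$ on other inputs. A call is one application of $U$ or $U^\dagger$.*

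With a reusable oracle, accuracy $\epsilon$ takes $\Theta(1/\epsilon)$ calls (Nayak and Wu, 1999; Brassard et al., 2002). Copies of $U|0\rangle$ alone give no such gain (Hamoudi and Magniez, 2019). Throughout this paper, a quantum signal therefore means access to the unitary.

Hu et al. (2024) consider a sequence of different oracles with nearly equal means, each callable $m$ times. For bounded variables and $m=\Omega(\log(1/\epsilon))$, they use $O(\epsilon^{-1}\log(1/\epsilon))$ calls. For $m=1$, they rule out a speedup for algorithms with a small workspace. Their negative result for $m=O(1)$ concerns Bernoulli means with $\epsilon=\Theta(\mu(1-\mu))$, where sampling already costs $O(1/\epsilon)$. These results leave the worst case undecided for every constant $m\ge2$.

**Quantum bandits and reinforcement learning:** For a fixed action set with reusable oracles, Wan et al. (2023) obtain regret $O(d^2\log^{5/2}T)$. Hikima et al. (2024) and Liu et al. (2026a) improve the dimension factor to $d^{3/2}$. All of these algorithms estimate a mean by repeating one action. The factor $d^{3/2}$ is necessary.

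**Lemma 4** (Liu et al., 2026b, Theorem 3.1 and its proof). *For $d\ge2$ there is a fixed action set on the unit sphere with the following property. Every policy with finite-dimensional memory that makes one call per round to reusable oracles has expected regret $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ on some Bernoulli instance with $|\theta|\le1$.*

Zhong et al. (2024) obtain polylogarithmic regret for tabular and linear mixture MDPs. In the latter case they run policies in superposition from a fixed initial distribution. They too note the lack of a quantum martingale analysis.

Several of our ingredients have precedents:

- Hu et al. use uncomputation to remove the vectors $|g_y\rangle$.
- Detecting and correcting a failed gate is the repeat-until-success idea (Paetznick and Svore, 2014).
- Jordan (2005) and Cornelissen et al. (2022) store a vector as a linear phase.
- Wan et al. and Hikima et al. run regression on a few measurements, each of which doubles a determinant.

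The new steps are the exact two-call gate, its description as a classical random shift, and the rule for writing to and partially reading the memory.

## 3 Problem Formulation

An unknown $\theta\in\mathbb R^d$ satisfies $|\theta|\le B$, where $B\ge1$ is known. In round $t=1,\dots,T$, an adversary reveals a nonempty compact subset $\mathcal X_t$ of the unit ball. Each $x\in\mathcal X_t$ has an oracle $U_{t,x}$ with mean $\langle x,\theta\rangle\in[-1,1]$. Oracles in different rounds need have nothing else in common.

The learner chooses $x_t\in\mathcal X_t$ classically and makes at most $m$ calls to $U_t:=U_{t,x_t}$. The oracle then expires. There is no other feedback, and a classical reward sample costs one call. The regret is
$$R_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-x_t,\theta\rangle .$$

The learner may keep a quantum memory between rounds. As in the works above, operations that do not involve an oracle are free. The *record* consists of all classical data that the learner keeps. The adversary may use $\theta$, the past record, and its own memory and randomness. It cannot access the learner's quantum memory or the registers that the learner discards.

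## 4 Algorithmic Framework

Fix $\delta\in(0,1]$. Let $L$ be the least even integer with $L\ge\log(5BT/\delta)$, and let
$$\beta=C_0(\sqrt d\,L+L^2),$$
where $C_0\ge1$ is a sufficiently large absolute constant.

**The two-call gate.** Take an oracle $U$, a forecast $\hat\mu\in[-1,1]$, and a Hermitian unitary $G$ on a workspace. Let $W$ apply $U$ to a fresh register and then, controlled on $y$, rotate a fresh flag qubit to have $Z$-expectation $(y-\hat\mu)/2$. The operation $\mathtt{Gate}(U,\hat\mu,G)$ has three steps.

1. Apply $W$, then $(I+iG\otimes Z_{\rm flag})/\sqrt2$, then $W^\dagger$.
2. Test whether the fresh register and the flag are back in $|0\rangle$. If they are not, apply $G$.
3. Discard the register, the flag and the test outcome.

**A random frequency.** For odd $n\ge1$, put
$$b_n=\frac4\pi\,\frac{(-1)^{(n-1)/2}}{n^2}\,\operatorname{sinc}^2\!\Big(\frac n8\Big)\operatorname{sinc}^L\!\Big(\frac n{4L}\Big),\qquad\operatorname{sinc}x=\frac{\sin x}x .$$
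Let $\omega=n\operatorname{sgn}b_n$ with probability $|b_n|/2$, and let $\omega=0$ otherwise. This is a valid distribution because $\sum_{n\text{ odd}}2/(\pi n^2)=\pi/4<1$.

**The memory.** The memory space is $L^2(\mathbb R^d)$; Remark 1 shows that finite dimension suffices. For $a\in\mathbb R^d$, let
$$\psi_a(u)=(2L/\pi)^{d/4}\exp\big(-L|u|^2+i\langle a,u\rangle\big).$$
For unit vectors $v$ and $e$, we use two operations.

- $\mathtt{Write}(U,\hat\mu,v)$ draws $\omega$ and appends a qubit in state $|0\rangle$. It runs $\mathtt{Gate}$ on the memory and this qubit with $G=\cos(\omega\langle v,u\rangle)X+\sin(\omega\langle v,u\rangle)Z$. It then discards the qubit and $\omega$.
- $\mathtt{Read}(e)$ measures the momentum $-i\partial_e$ and resets the coordinate $\langle e,u\rangle$ to the one-dimensional state $\psi_0$.

The state $\psi_a$ is a product in every orthonormal coordinate system. On $\psi_a$, therefore, $\mathtt{Read}(e)$ returns a sample of $\mathcal N(\langle e,a\rangle,L)$ and leaves the state $\psi_{(I-ee^\top)a}$.

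**Algorithm 1: QS-LinUCB (quantum streaming LinUCB).** Start with memory $\psi_0$, matrices $A=0$ and $\Lambda=B^{-2}I$, vectors $b=q=0$, and $\mathcal C=\emptyset$. In round $t$:

1. Set $\Lambda_t=\Lambda$ and $\hat\theta_t=\Lambda^{-1}q$.
2. Play $x_t\in\arg\max_{x\in\mathcal X_t}\big(\langle x,\hat\theta_t\rangle+\beta|x|_{\Lambda^{-1}}\big)$.
3. Let $\hat\mu_t$ be $x_t^\top\big(B^{-2}I+x_tx_t^\top+\sum_{s\in\mathcal C}x_sx_s^\top\big)^{-1}\sum_{s\in\mathcal C}y_sx_s$, clipped to $[-1,1]$.
4. Factor $A\Lambda^{-1/2}=OP$ with $O$ orthogonal and $P\succeq0$. Set $w_t=|x_t|_{\Lambda^{-1}}$ and $v_t=O\Lambda^{-1/2}x_t/w_t$. If $x_t=0$, take any unit vector $v_t$.
5. Toss a fair coin $c_t$. If $c_t=0$, measure $U_t|0\rangle$ to obtain a reward $y_t$, and add $t$ to $\mathcal C$. If $c_t=1$, run $\mathtt{Write}(U_t,\hat\mu_t,v_t)$.
6. Set $A\leftarrow A+v_tx_t^\top$ and $b\leftarrow b+\hat\mu_tv_t$.
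7. If the top eigenvalue of $A\Lambda^{-1}A^\top$ is at least $1$, take a unit eigenvector $e$ for it. Set $z=A^\top e$ and $o=16\,\mathtt{Read}(e)+\langle e,b\rangle$, and update
$$\Lambda\leftarrow\Lambda+zz^\top,\quad q\leftarrow q+oz,\quad A\leftarrow(I-ee^\top)A,\quad b\leftarrow(I-ee^\top)b .$$

Steps 5 and 6 keep the memory close to a mixture of states $\psi_a$ with $16a+b\approx A\theta$. Step 4 chooses the writing direction so that new data cannot cancel old data. Step 7 reads a direction only once it holds enough signal to double $\det\Lambda$, and leaves the other directions untouched.

## 5 Regret Results for QS-LinUCB

### 5.1 Main Result: The Threshold Is Two Calls

**Theorem 1.**

*(a) With $m=2$, against every adversary, QS-LinUCB satisfies with probability at least $1-\delta$*
$$R_T\le22\beta dL=O(d^{3/2}L^2+dL^3).$$

*(b) With $m=2$ and $d\ge2$, every learner with finite-dimensional memory has an instance with $\mathbb ER_T=\Omega(d^{3/2}\log(1+T/d^{3/2}))$.*

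*(c) With $m=1$ and $T\ge d^2$, every learner has an instance with $\mathbb ER_T\ge d\sqrt T/8$. This holds even with controlled calls and unlimited memory.*

For $B=1$ and $\delta=1/T$, part (a) gives the expected regret stated in the abstract. Part (b) follows directly from Lemma 4. Part (a) rests on a guarantee that does not depend on how $x_t$ is chosen.

**Theorem 2.** *Replace step 2 by any adaptive source of pairs $(x_t,U_t)$ such that $|x_t|\le1$ and $U_t$ has mean $\mu_t=\langle x_t,\theta\rangle$. Then $\sum_t\min\{1,w_t\}\le11dL$ always. Moreover, with probability at least $1-\delta$, we have $|\hat\theta_t-\theta|_{\Lambda_t}\le\beta$ for all $t\le T$.*

We analyze a single write in Section 5.2, the widths in Section 5.3, and the accumulated noise in Section 5.4. Section 5.5 treats one call, and Section 5.6 completes the proofs.

### 5.2 A Write Acts as a Random Shift

Throughout this subsection, $U$ has mean $\mu$, and $r=(\mu-\hat\mu)/2$.

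**Lemma 5.** *$\mathtt{Gate}(U,\hat\mu,G)$ makes two calls and implements exactly the channel*
$$\rho\mapsto\rho+\frac{ir}2(G\rho-\rho G)+\frac{r^2}2(G\rho G-\rho).\tag{1}$$

*Proof.* The operator $R=W^\dagger Z_{\rm flag}W$ is a Hermitian unitary with $\langle0|R|0\rangle=r$. Hence $R|0\rangle=r|0\rangle+|\!\perp\rangle$, where $|\!\perp\rangle$ is orthogonal to $|0\rangle$ and has squared norm $1-r^2$. The first step applies $(I+iG\otimes R)/\sqrt2$, which sends $|\phi\rangle|0\rangle$ to
$$\tfrac1{\sqrt2}(I+irG)|\phi\rangle|0\rangle+\tfrac i{\sqrt2}G|\phi\rangle|\!\perp\rangle .$$
The test separates the two terms, and the correction removes $G$ from the second. The channel is therefore $\frac12(I+irG)\rho(I-irG)+\frac12(1-r^2)\rho$, which expands to (1). ∎

**Lemma 6.** *We have $\mathbb E\sin(\omega s)=s/2$ for $|s|\le1$. Also, $\mathbb E\omega^2\le51$ and $\mathbb E\omega^L\le(4L)^L$.*

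*Proof.* The triangle wave
$$\arcsin(\sin s)=\frac4\pi\sum_{n\text{ odd}}\frac{(-1)^{(n-1)/2}}{n^{2}}\sin(ns)$$
equals $s$ on $[-\pi/2,\pi/2]$. Let $\tau$ be a sum of independent uniform variables, two on $[-1/8,1/8]$ and $L$ on $[-1/(4L),1/(4L)]$. Then $\tau$ is symmetric and $|\tau|\le1/2$. For $|s|\le1$, averaging the series at $s+\tau$ gives
$$s=\sum_nb_n\sin(ns)=2\,\mathbb E\sin(\omega s).$$
The moment bounds follow from $|b_n|/2\le\frac2{\pi n^2}\min\{(8/n)^2,(4L/n)^L\}$ and $16\pi<51$. ∎

**Lemma 7.** *For each $r\in[-1,1]$ there is a real random variable $D$ with*
$$\mathbb ED=r/4,\qquad\mathbb ED^2\le26r^2,\qquad\|D\|_L\le4L,$$
*such that the following holds. For all $a$ and all unit $v$, the output of $\mathtt{Write}(U,\hat\mu,v)$ on $\psi_a$ is within trace distance $3e^{-L}$ of $\mathbb E\,|\psi_{a+Dv}\rangle\langle\psi_{a+Dv}|$.*

*Proof.* Put $s=\langle v,u\rangle$, $s'=\langle v,u'\rangle$ and $G_s=\cos(\omega s)X+\sin(\omega s)Z$. Then $\langle0|G_s|0\rangle=\sin\omega s$ and $\langle0|G_{s'}G_s|0\rangle=\cos\omega(s-s')$. By (1), a write multiplies the density kernel $\rho(u,u')$ by
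$$F(s,s')=1+\frac{ir}2\,\mathbb E[\sin\omega s-\sin\omega s']+\frac{r^2}2\big(\mathbb E\cos\omega(s-s')-1\big).$$
With $\chi_s=(I+irG_s)|0\rangle$, we have $F(s,s')=\frac12\mathbb E\langle\chi_{s'}|\chi_s\rangle+\frac12(1-r^2)$. So $F$ is a positive semidefinite kernel.

For $|s|,|s'|<1$, Lemma 6 gives $F(s,s')=f(s-s')$, where
$$f(\kappa)=1+\frac{ir\kappa}4+\frac{r^2}2(\mathbb E\cos\omega\kappa-1).$$
By Lemma 3, $f$ agrees on $(-2,2)$ with the characteristic function of some $D$. Since $f$ has $L$ continuous derivatives and $L$ is even, $D$ has $L$ moments, and they are given by the derivatives at zero. Thus
$$\mathbb ED=r/4,\qquad\mathbb ED^2=\tfrac12r^2\,\mathbb E\omega^2,\qquad\mathbb ED^L=\tfrac12r^2\,\mathbb E\omega^L,$$
and Lemma 6 gives the stated bounds. The admissible pairs of $r$ and a law for $D$ form a compact set, so the law can be chosen measurably in $r$.

Now consider the channel that multiplies the wavefunction by $e^{iDs}$. It sends $\psi_a$ to $\psi_{a+Dv}$, and it multiplies the kernel by $\mathbb Ee^{iD(s-s')}$. It therefore agrees with $\mathtt{Write}$ on states supported in $\{|s|<1\}$.

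Under $|\psi_a|^2$, the variable $s$ is $\mathcal N(0,1/(4L))$, so $\Pr(|s|\ge1)\le2e^{-2L}$. Hence $\psi_a$ is within trace distance $\sqrt2e^{-L}$ of its normalized restriction to $\{|s|<1\}$. The outputs of the two channels thus differ by at most $2\sqrt2e^{-L}$. ∎

**Interpretation of Lemma 7:** A classical sample estimates $\mu-\hat\mu$ with the full variance of the reward, however good the forecast is. A write does so with variance $O((\mu-\hat\mu)^2)$. The learner cannot see individual writes, but it can read sums of them, and it pays the readout noise once per sum.

### 5.3 Summation of the Confidence Widths

**Lemma 8.** *In every run, the number $N$ of reads is at most $5dL$, and $\sum_t\min\{1,w_t\}\le d+2N$.*

*Proof.* Let $\Phi$ be the sum of the singular values of $A\Lambda^{-1/2}$. We show by induction that all these singular values are below $1$ at the start of each round.

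Write $\tilde x=\Lambda^{-1/2}x_t$. If $x_t=0$, the matrix does not change. Otherwise step 6 turns $A\Lambda^{-1/2}=OP$ into $O(P+\tilde x\tilde x^\top/w_t)$. The matrix in parentheses is positive semidefinite, so $\Phi$ grows by exactly $w_t$. By Weyl's inequalities, its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy $\lambda_1\le1+w_t$ and $\lambda_j<1$ for $j\ge2$.

A read occurs precisely when $\lambda_1\ge1$. Let $A'$ and $\Lambda'$ be the matrices after it. Since $e$ is an eigenvector of $A\Lambda^{-1}A^\top$,
$$A'\Lambda^{-1}z=(I-ee^\top)A\Lambda^{-1}A^\top e=0 .$$
The Sherman–Morrison formula then gives
$$A'\Lambda'^{-1}A'^\top=(I-ee^\top)A\Lambda^{-1}A^\top(I-ee^\top).$$
So a read replaces $\lambda_1$ by $0$ and preserves the other singular values. This completes the induction.

In a round with a read, $\Phi$ changes by $w_t-\lambda_1\ge-1$. In any other round it grows by $w_t$. Since $\Phi$ starts at $0$ and ends below $d$, the rounds without a read have total width at most $d+N$. The rounds with a read add at most $N$ to the truncated sum.

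Finally, each read multiplies $\det\Lambda$ by $1+z^\top\Lambda^{-1}z=1+\lambda_1^2\ge2$. We always have $|z|\le\|A\|_{\rm op}\le T$, so $\Lambda\preceq(B^{-2}+T^3)I$. Therefore $N\le d\log_2(1+B^2T^3)\le5dL$. ∎

**Interpretation of Lemma 8:** The classical elliptical potential lemma bounds a sum of squared widths. Lemma 8 bounds the sum of the widths themselves, and takes the place of the harmonic series in the tabular analysis.

### 5.4 Martingale Bound on the Accumulated Noise

Define the *ideal run* by replacing each write with the shift $\psi_a\mapsto\psi_{a+D_tv_t}$. Here $D_t$ is drawn as in Lemma 7, with $r=(\mu_t-\hat\mu_t)/2$, and is kept out of the record. Given the record and the $D_t$, the memory is always some state $\psi_a$. The ideal run is thus a classical stochastic process.

Let $\mathbb E_{t-1}$ condition on everything before the coin $c_t$. This includes $x_t$, $U_t$ and the earlier $D_s$.

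**Lemma 9.** *In the ideal run, $\mathcal E=\sum_{t\le T}(\hat\mu_t-\mu_t)^2$ satisfies $\|\mathcal E\|_{L/2}=O(dL)$.*

*Proof.* Let $\Delta_t=\hat\mu_t-\mu_t\in[-2,2]$. Set $\ell_t=0$ if $c_t=1$, and otherwise set
$$\ell_t=(\hat\mu_t-y_t)^2-(\mu_t-y_t)^2=\Delta_t^2-2\Delta_t(y_t-\mu_t).$$
Apply Lemma 1 to the rounds in $\mathcal C$. Clipping can only reduce the loss, so $\sum_t\ell_t\le\Gamma:=1+d\log(1+B^2T)$. By Hoeffding's lemma,
$$\mathbb E_{t-1}e^{-\ell_t/4}\le\tfrac12+\tfrac12e^{-\Delta_t^2/8}\le1-\Delta_t^2/32\le e^{-\Delta_t^2/32}.$$
Hence $\mathbb E\exp(\mathcal E/32-\sum_t\ell_t/4)\le1$. It follows that $\Pr(\mathcal E>8\Gamma+32x)\le e^{-x}$ for all $x\ge0$, and so $\|\mathcal E\|_{L/2}\le8\Gamma+16L$. ∎

**Lemma 10.** *Let $(e_k,z_k,o_k)$ be the data of the $k$-th read, and let $\eta_k=o_k-\langle z_k,\theta\rangle$. In the ideal run, with probability at least $1-2e^{-L}$,*
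$$\Big(\sum_{k\le N}\eta_k^2\Big)^{1/2}=O(\sqrt d\,L+L^2).$$

*Proof.* Let $\nu=16a+b-A\theta$, which is initially zero. Steps 5 and 6 add $\xi_tv_t$ to $\nu$, where
$$\xi_t=16c_tD_t-(\mu_t-\hat\mu_t).$$
By Lemma 7,
$$\mathbb E_{t-1}\xi_t=0,\qquad\mathbb E_{t-1}\xi_t^2\le832(\hat\mu_t-\mu_t)^2,\qquad\|\xi_t\|_L\le65L.\tag{2}$$
Let $\sigma_k=\langle e_k,\nu\rangle$ just before the $k$-th read. That read subtracts $\sigma_ke_k$ from $\nu$. Its error is $\eta_k=\sigma_k+16\zeta_k$, where the $\zeta_k$ are independent $\mathcal N(0,L)$ variables.

We bound all the $\sigma_k$ with a single martingale. Let $f_1,\dots,f_{d+T}$ be the standard basis of $\mathbb R^{d+T}$, and let $J_1$ embed $\mathbb R^d$ as the first $d$ coordinates. If round $t$ has no read, set $J_{t+1}=J_t$. If it has a read along $e$, set
$$J_{t+1}=J_t(I-ee^\top)+f_{d+t}e^\top .$$
Each $J_t$ is a predictable isometry, so $M_t=\sum_{s\le t}\xi_sJ_sv_s$ is a martingale.

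Let $t_k$ be the round of the $k$-th read. We claim that after round $t$,
$$M_t=J_{t+1}\nu+\sum_{k:\,t_k\le t}\sigma_kJ_{t_k}e_k ,$$
where the vectors $J_{t_k}e_k$ are orthonormal and orthogonal to the range of $J_{t+1}$. This follows by induction. Steps 5 and 6 add $\xi_tJ_tv_t$ to both sides. A read moves the component along $J_te$ from the first term into the sum, and replaces that direction in the range by the unused vector $f_{d+t}$.

Consequently $\sum_k\sigma_k^2\le|M_T|^2$. Apply Lemma 2 with $p=L$. Using (2), Lemma 9 and $T^{1/L}\le e$, we get
$$\|M_T\|_L\le CL\cdot65L\,T^{1/L}+C\sqrt{832L\,\|\mathcal E\|_{L/2}}=O(L^2+\sqrt d\,L).$$
By Markov's inequality, $|M_T|\le e\|M_T\|_L$ except with probability $e^{-L}$.

Since $N\le5dL$, we may draw $\zeta_1,\dots,\zeta_{5dL}$ in advance. By Gaussian concentration, their Euclidean norm is at most $\sqrt L(\sqrt{5dL}+\sqrt{2L})$ except with probability $e^{-L}$. The triangle inequality finishes the proof. ∎

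**Interpretation of Lemmas 9 and 10:** Classical regression already makes the total *squared* forecast error logarithmic. The quantum memory turns that total into the variance of a martingale. As a result, the noise over the whole horizon is polylogarithmic.

### 5.5 One Call Is a Classical Sample

**Lemma 11.** *For each $\mu\in[-1,1]$ there is a random oracle for the $\pm1$ variable of mean $\mu$ with the following property. A single call to it or to its inverse, controlled or not, can be simulated exactly from one sample of the variable, without knowledge of $\mu$.*

*Proof.* Let $|0\rangle$ and $|1\rangle$ stand for the rewards $+1$ and $-1$, and let $p=(1+\mu)/2$. With independent uniform phases $\alpha_0,\alpha_1,\alpha_2$, set
$$U=\begin{pmatrix}e^{i\alpha_0}&0\\0&e^{i\alpha_1}\end{pmatrix}\begin{pmatrix}\sqrt p&-\sqrt{1-p}\\\sqrt{1-p}&\sqrt p\end{pmatrix}\begin{pmatrix}1&0\\0&e^{i\alpha_2}\end{pmatrix}.$$
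Then $\mathbb E[U_{jk}\overline{U_{j'k'}}]=0$ unless $(j,k)=(j',k')$. So the averaged call measures the qubit in the standard basis and flips it with probability $1-p$. The same is true of $U^\dagger$. To simulate this, flip the qubit exactly when the sample equals $-1$.

Since $\mathbb EU=0$, an averaged controlled call measures the control and then, if the outcome is $1$, acts as above. ∎

### 5.6 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* The width bound follows from Lemma 8. For the confidence bound, sum over the reads before round $t$:
$$\hat\theta_t-\theta=\Lambda_t^{-1}\Big(\sum_k\eta_kz_k-B^{-2}\theta\Big).$$
Since $\sum_kz_kz_k^\top\preceq\Lambda_t$ and $B^{-2}I\preceq\Lambda_t$, this gives
$$|\hat\theta_t-\theta|_{\Lambda_t}\le\Big(\sum_{k\le N}\eta_k^2\Big)^{1/2}+1 .$$
By Lemma 10 and the choice of $C_0$, in the ideal run this is at most $\beta$ for all $t$, except with probability $2e^{-L}$.

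To pass to the real run, consider the runs that are ideal for the first $j$ rounds and real afterwards. Two consecutive such runs differ in at most one operation, and that operation acts on a state $\psi_a$. By Lemma 7, the laws of their records differ by at most $3e^{-L}$ in total variation. The confidence event depends only on the record and $\theta$. Its real failure probability is therefore at most $(2+3T)e^{-L}\le\delta$. ∎

*Proof of Theorem 1.* (a) On the event of Theorem 2, every $x\in\mathcal X_t$ satisfies
$$\langle x,\theta\rangle\le\langle x_t,\hat\theta_t\rangle+\beta w_t\le\langle x_t,\theta\rangle+2\beta w_t .$$
The regret of a round is also at most $2$. Hence $R_T\le2\beta\sum_t\min\{1,w_t\}\le22\beta dL$.

(b) The instances of Lemma 4 are instances of our model. On them, a two-call learner over $T$ rounds is a one-call policy over $2T$ rounds with twice the regret.

(c) Use the oracles of Lemma 11, with fresh phases in every round. Averaged over the phases, the learner is a randomized algorithm that receives one classical reward per round. It remains to give the standard hypercube argument.

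Let $\mathcal X_t=\{\pm d^{-1/2}\}^d$ and $\epsilon=d/(4\sqrt T)\le1/4$. Draw $\theta$ uniformly from $\{\pm\epsilon d^{-1/2}\}^d$. Flipping one coordinate of $\theta$ changes every mean by $2\epsilon/d$. The KL divergence between $\pm1$ variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. So the two laws of the history have divergence at most $\frac{16}{15}T(2\epsilon/d)^2<\frac12$.

By Pinsker's inequality, each coordinate of each $x_t$ then has the wrong sign with probability at least $1/4$. Each wrong sign costs $2\epsilon/d$, so the average regret is at least $T\epsilon/2=d\sqrt T/8$. Some choice of $\theta$ and of the phases attains this average. ∎

**Remark 1** (Finite memory). In the ideal run, $|a|\le\sum_t|D_t|\le6Te^L$ except with probability $e^{-L}$. The corresponding states $\psi_a$ form a compact set. So some finite-rank projector $\Pi$, whose range contains $\psi_0$, moves each of them by at most $e^{-L}$. Test $\Pi$ after every round, and reset the memory to $\psi_0$ on failure. This adds $O(Te^{-L})$ to the error in the comparison of real and ideal runs, which a constant increase of $L$ absorbs. During a write, the workspace stays in the known subspace $\mathcal K+G\mathcal K$, where $\mathcal K=\operatorname{range}(\Pi)\otimes|0\rangle$. Thus part (a) holds for the same class of learners as part (b).

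## 6 Consequences for Mean Estimation and Episodic Reinforcement Learning

**Non-identical mean estimation:** The following is Task 2.4 of Hu et al. (2024) for bounded variables. Fix $c\in[0,1)$. We are given oracles $U_1,U_2,\dots$ whose means satisfy $|\mu_j-\mu|\le c\epsilon$ for an unknown $\mu\in[-1,1]$. Each oracle may be called $m$ times, and the goal is to estimate $\mu$ to within $\epsilon\le1/4$.

**Theorem 3.** *With $m=2$, $O_c(\epsilon^{-1}\log(2/\delta))$ oracles suffice for success probability $1-\delta$. At success probability $2/3$, the optimal number of oracles is $\Theta_c(1/\epsilon)$ for $m=2$ and $\Theta_c(1/\epsilon^2)$ for $m=1$, with no restriction on the workspace.*

*Proof.* For $m=1$, Lemma 11 reduces the problem to classical estimation, which needs $\Omega(\epsilon^{-2})$ samples. Averaging samples attains this. The bound $\Omega(1/\epsilon)$ holds even for identical oracles (Nayak and Wu, 1999).

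For the upper bound with $m=2$, we show how to halve the error. Suppose $|\hat\mu-\mu|\le2\varrho$, where $\epsilon\le\varrho\le1$. Let $\gamma=(1-c)/36$ and $n=\max\{1,\lfloor\gamma/\varrho\rfloor\}$. Prepare one qubit in $|+\rangle$, and apply $\mathtt{Gate}(U_j,\hat\mu,Z)$ for $n$ fresh oracles.

Put $r_j=(\mu_j-\hat\mu)/2$. By (1), each gate multiplies the upper off-diagonal entry of the state by $1+ir_j-r_j^2$. Measuring $-Y$ therefore gives a sign $s$ with
$$\mathbb Es=\operatorname{Im}\prod_j(1+ir_j-r_j^2).$$
If $n=1$, this equals $r_1$. If $n\ge2$, then $n\varrho\le\gamma$ and $|ir_j-r_j^2|\le3\varrho$, so $\mathbb Es$ differs from $\sum_jr_j$ by at most $(3n\varrho)^2$. In both cases, the mean of $\hat\mu+2s/n$ is within $c\epsilon+18\gamma\varrho$ of $\mu$.

We also have $|2s/n|\le4\varrho/\gamma$. By Hoeffding's inequality, the average of $O(\gamma^{-4}\log(2/\delta'))$ repetitions is within $18\gamma\varrho$ of its mean, except with probability $\delta'$. After clipping to $[-1,1]$, the new error is at most $c\epsilon+36\gamma\varrho\le\varrho$.

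Start from $\hat\mu=0$. Use $\varrho=2^k\epsilon$ and $\delta'=2^{-k-1}\delta$, with $k$ decreasing from $\lceil\log_2(1/(2\epsilon))\rceil$ to $0$. Since $n\le1/\varrho$, the total number of oracles is
$$O_c\Big(\sum_{k\ge0}2^{-k}\epsilon^{-1}\big(k+\log(2/\delta)\big)\Big)=O_c\big(\epsilon^{-1}\log(2/\delta)\big).\qquad∎$$

**Linear mixture MDPs:** Consider $K$ episodes of horizon $H$, with finite state and action sets of any size and known rewards $r_h\in[0,1]$. The transitions are $P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h\rangle$, where $\phi$ is known and $|\theta_h|\le B$. For every $[0,1]$-valued $f$, assume that $\phi_f(s,a)=\sum_{s'}f(s')\phi(s'|s,a)$ has norm at most $1$.

Initial states are adversarial, and the agent follows a classical trajectory. At each step it may also make two calls to a unitary that prepares $\sum_{s'}\sqrt{P_h(s'|s,a)}\,|s'\rangle|g_{s'}\rangle$ for the pair $(s,a)$ being visited. This unitary may differ between visits.

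**Theorem 4.** *In this model, expected regret $O\big(H^2(d^{3/2}L^2+dL^3)\big)$ is achievable, where $L=O(\log(2BKH))$.*

*Proof.* We use value-targeted regression (Ayoub et al., 2020). Run one copy of the estimator of Theorem 2 for each $h$, with $T=K$ and $\delta=1/(KH)$. At the start of an episode, set $\hat V_{H+1}=0$. For $h=H,\dots,1$, let $x=\phi_{\hat V_{h+1}/H}(s,a)$ and define
$$\hat Q_h(s,a)=\operatorname{clip}_{[0,H]}\big(r_h(s,a)+H\langle x,\hat\theta_h\rangle+H\beta|x|_{\Lambda_h^{-1}}\big),\qquad\hat V_h(s)=\max_a\hat Q_h(s,a).$$
Play the greedy policy $\pi$. At step $h$, give copy $h$ the vector $x$ of the visited pair, together with the oracle obtained by computing $\hat V_{h+1}(s')/H$ into a new register. This oracle has mean $\langle x,\theta_h\rangle$. By Theorem 2, all confidence bounds hold except with probability $1/K$.

Let $g_h=(\hat Q_h-r_h-P_h\hat V_{h+1})(s_h,a_h)$, which is always at most $H$. By telescoping, $\hat V_1(s_1)-V_1^\pi(s_1)$ equals the expectation of $\sum_hg_h$ given the start of the episode.

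When the confidence bounds hold, backward induction gives $\hat V_h\ge V_h^*$. Moreover $g_h\le2H\beta\min\{1,w\}$, where $w$ is the current width in copy $h$. Summing over episodes and steps, the expected regret is at most $22H^2\beta dL+(KH+KH^2)/K$. ∎

## 7 Conclusion and Future Work

The exponential regret improvement does not require a learner to meet the same oracle in two different rounds. Two calls per round give regret $d^{3/2}\operatorname{polylog}T$ against adaptive contexts, while one call gives the classical rate. The same threshold governs bounded non-identical mean estimation.

Our results concern oracle calls. We have not bounded gate complexity or run experiments, and the memory must stay coherent across rounds. The exact power of $\log T$ remains open, as it does for fixed action sets. It is also open whether the dependence on $d$ becomes linear when each round offers only a few actions.

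## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. ICML.
- Brassard, G., Høyer, P., Mosca, M., Tapp, A. (2002). Quantum amplitude amplification and estimation. Contemp. Math. 305.
- Cesa-Bianchi, N., Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cornelissen, A., Hamoudi, Y., Jerbi, S. (2022). Near-optimal quantum algorithms for multivariate mean estimation. STOC.
- Dani, V., Hayes, T., Kakade, S. (2008). Stochastic linear optimization under bandit feedback. COLT.
- Ganguly, B., Wu, Y., Wang, D., Aggarwal, V. (2023). Quantum computing provides exponential regret improvement in episodic reinforcement learning. arXiv:2302.08617.
- Hamoudi, Y., Magniez, F. (2019). Quantum Chebyshev's inequality and applications. ICALP.
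- Hikima, Y., et al. (2024). Quantum kernelized bandits. UAI.
- Hu, J., Li, T., Wang, X., Xue, Y., Zhang, C., Zhong, H. (2024). Quantum non-identical mean estimation: efficient algorithms and fundamental limits. TQC; arXiv:2405.12838.
- Jordan, S. (2005). Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett. 95.
- Krein, M. G. (1940). Sur le problème du prolongement des fonctions hermitiennes positives et continues. Dokl. Akad. Nauk SSSR 26.
- Liu, M., Li, Z., Lui, J. C. S. (2026a). Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.
- Liu, M., Li, Z., Lui, J. C. S. (2026b). Regret bounds for quantum linear bandits. arXiv:2611.15237.
- Lumbreras, J., Tomamichel, M. (2024). Linear bandits with polylogarithmic minimax regret. arXiv:2402.12042.
- Nayak, A., Wu, F. (1999). The quantum query complexity of approximating the median and related statistics. STOC.
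- Paetznick, A., Svore, K. (2014). Repeat-until-success: non-deterministic decomposition of single-qubit unitaries. Quantum Inf. Comput. 14.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22.
- Wan, Z., Zhang, Z., Li, T., Zhang, J., Sun, X. (2023). Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. AAAI; arXiv:2205.14988.
- Zhong, H., Hu, J., Xue, Y., Li, T., Wang, L. (2024). Provably efficient exploration in quantum reinforcement learning with logarithmic worst-case regret. ICML; arXiv:2302.10796.
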